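\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}

\title{The Exact Price of Cellwise Contamination in Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations variable selection needs when a fixed fraction of the cells of a normal design matrix is replaced, independently and at unknown positions, by outliers. For $s$ equal effects among $p\gg s$ autoregressive predictors, the answer is $2s\log(p/s)/\log\{1/(1-\kappa R^2)\}$. Here $R^2$ is the clean coefficient of determination, and $\kappa$ is the share of the variance of a clean cell that can be recovered from its contaminated row. With slightly more observations almost all active predictors can be found. With slightly fewer, no procedure finds a positive fraction. Over unknown correlations and unknown outlier distributions, the minimax value of $\kappa$ is the minimal Fisher information of Huber's location problem. It is attained by Winsorizing each cell, and the least favourable outliers have moderate size. For independent predictors and $s\asymp n\asymp p$, we also obtain the optimal trade-off between true and false positive rates.
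\end{abstract}

\section{Introduction}

We study $n$ independent observations from the regression model
\begin{equation}
y_i=\bm x_i^\top\bm\beta+\varepsilon_i,\qquad \bm x_i\sim N(\bm0,\bm\Sigma),\quad \varepsilon_i\sim N(0,\sigma^2),
\label{model}
\end{equation}
where $\bm\Sigma$ is a $p\times p$ correlation matrix and $\varepsilon_i$ is independent of $\bm x_i$. The aim is to find the active set $\cA=\{j:\beta_j\ne0\}$. The design is not observed. Each cell $x_{ij}$ is replaced with probability $e<1$ by a draw from an outlier distribution $H_j$, independently of everything else. We see the responses and the resulting cells $\tilde x_{ij}$, and are not told which cells were replaced. This is the model of Alqallaf et al.\ \cite{alq} with independent outlying values. Among $s$ active predictors a row is clean with probability $(1-e)^s$, so discarding rows soon leaves no data.

Su, Tarr and Muller \cite{su} replace each column by its Gaussian rank scores and apply the adaptive Lasso to the resulting covariance matrix. They assess the method by true and false positive rates (TPR and FPR) in this model, with equal effects and $\Sigma_{jk}=0.5^{|j-k|}$. They single out frequent outliers of moderate size as the difficult case. Their theorem, however, concerns clean data and fixed $p$. It leaves open how well any method can select under contamination, which outliers are worst, and which scores should be used.

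Other work gives guarantees of different kinds. Loh and Wainwright \cite{lw} obtain rates for missing entries and for additive noise of known covariance. Chen et al.\ \cite{ccm} allow adversarial cells, in a proportion that must vanish as $s$ grows. Loh and Tan \cite{lt} bound the entrywise error of rank-based covariance matrices by a multiple of $e+\sqrt{\log p/n}$. More recently, Raymaekers and Rousseeuw \cite{lts} prove a cellwise breakdown result for regression, and Zhao \cite{zhao} develops high-dimensional theory for normal scores without contamination. Hubert et al.\ \cite{review} review the area. We know of no cellwise counterpart of Huber's exact minimax theorem \cite{huber}.

For clean independent predictors, sharp sample sizes are given by Scarlett and Cevher \cite{sc}, and Reeves et al.\ \cite{rxz} prove an all-or-nothing transition. The information criteria of \cite{sc,aas} apply to general known observation channels. They are the closest precursors of our result for independent predictors and known $H_j$. Krzakala et al.\ \cite{kmz} treat Gaussian errors in the design by the replica method.

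We show that the whole cost of contamination is that $R^2$ becomes $\kappa R^2$, for an explicit $\kappa$, and we solve the associated minimax problem. The lower bounds apply to all procedures, including those that detect or impute cells. Section~\ref{meth} states the results. Section~\ref{ranks} gives numerical values and applies them to Gaussian ranks. Proofs are in the appendix.

\section{Variable selection based on calibrated scores}
\label{meth}

\subsection{Reliability of a contaminated cell}

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. For a stationary sequence of predictors with a common outlier distribution $H$, define the \emph{reliability}
\begin{equation}
\kappa=\Var\{E(x_0\mid \tilde x_j,\ j\in\mathbb Z)\}.
\label{kappa}
\end{equation}
Replacing a predictor by this conditional mean is known as regression calibration \cite{carroll}. For independent predictors the conditional mean is a function $m(\tilde x_0)$. If $H$ has density $h$, then
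\[
m(t)=\frac{(1-e)t\phi(t)}{(1-e)\phi(t)+eh(t)},\qquad
\kappa=\int\frac{(1-e)^2t^2\phi(t)^2}{(1-e)\phi(t)+eh(t)}\,dt .
\]

For $0<e<1$, let $c_e$ solve $2\phi(c)/c-2\Phi(-c)=e/(1-e)$, and put
\[
\psi_e(t)=\max\{-c_e,\min(t,c_e)\},\qquad \kappa_e=(1-e)\{2\Phi(c_e)-1\}.
\]
These are Huber's score function and minimal Fisher information \cite{huber}. Let $H^*$ be the distribution with density
\[
h^*(t)=\frac{1-e}{e}\Bigl(\frac{|t|}{c_e}-1\Bigr)_+\phi(t).
\]
It has normal tails, unlike Huber's least favourable distribution.

\subsection{Selection from the covariance matrix of the scores}
\label{rule}

Suppose that there are $s$ active coefficients, all equal to $b=R/\sqrt s$. Let $z_1,\dots,z_p$ be scores computed from a contaminated row, with $\Cov(z_j,x_j)=\kappa$ and $\Var z_j\le\kappa$. For a set $B$ of predictors write
\[
z_B=b\sum_{j\in B}z_j,\quad \alpha_B=\frac{|B|}s,\quad \omega=\kappa R^2,\quad t(\alpha)=\frac{\omega\alpha}{1-\omega+\omega\alpha}.
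\]
A set $A$ of size $s$ is \emph{$\eta$-admissible} if every $B\subseteq A$ satisfies
\begin{align}
\widehat{\Cov}(y,z_B)&\ge\omega\alpha_B-\eta,\label{T1}\\
\widehat{\Cor}{}^2(y-z_{A\setminus B},\,z_B)&\ge t(\alpha_B)-\eta.\label{T2}
\end{align}
Hats denote sample quantities, and an undefined correlation is read as zero. The rule returns any admissible set, or an arbitrary set of size $s$ if there is none. We let $\eta\to0$ sufficiently slowly.

Condition \eqref{T1} excludes predictors that are merely correlated with active ones, and \eqref{T2} excludes chance fits. As in \cite{su}, the data enter only through the covariance matrix of the response and the scores. The rule is an exhaustive search, so we also give results for fast procedures.

\subsection{Theoretical properties}

The rate $e$ is fixed throughout. The first result holds for general coefficients and explains the others.

\begin{theorem}\label{t1}
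Let $\bm\Sigma=\bm I$ and $\|\bm\beta\|_\infty\le\sigma/4$, and let $H_1,\dots,H_p$ be arbitrary. Put $m_j(\tilde x_j)=E(x_j\mid\tilde x_j)$ and $\kappa_j=\Var m_j(\tilde x_j)$. Let $P$ be the law of the observed data. Let $Q$ be the law with the same contaminated design and with responses
\[
y_i=\sum_j\beta_jm_j(\tilde x_{ij})+\varepsilon_i',\qquad \varepsilon'_i\sim N\Bigl(0,\ \sigma^2+\sum_j\beta_j^2(1-\kappa_j)\Bigr),
\]
where the errors are independent of the design. Then, for an absolute constant $C$,
\[
\KL(P\|Q)\le Cn\bigl(1+\|\bm\beta\|_2^2/\sigma^2\bigr)\|\bm\beta\|_4^4/\sigma^4 .
\]
\end{theorem}

Every event $D$ satisfies
\begin{equation}
P(D)\log\{1/Q(D)\}\le\KL(P\|Q)+\log2.\label{transfer}
\end{equation}
When $n=O(p)$, $\|\bm\beta\|_\infty=O(p^{-1/2})$ and $\sigma$ is fixed, the right side is bounded. Any limit in probability for the ordinary linear model $Q$, for any procedure, then holds under contamination.

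For sparse models we use the following assumptions.
\begin{itemize}
\item A1: $\cA$ is a uniformly random set of size $s$, $\beta_j=R/\sqrt s$ on $\cA$, and $\sigma^2=1-R^2$. Here $R\in(0,1)$ is fixed, $s\to\infty$ and $s/p\to0$.
\item A2: The predictors are consecutive terms of a fixed stationary Gaussian autoregression of finite order, and all $H_j$ equal a fixed $H$.
\item A3: For a fixed $\Lambda\ge1$, the eigenvalues of $\bm\Sigma$ are at least $1/\Lambda$ and its absolute row sums are at most $\Lambda$. The $H_j$ are arbitrary and may change with $p$.
\end{itemize}
A2 includes independent predictors and the design used in \cite{su}. Put $\TPR=|\hat\cA\cap\cA|/|\cA|$, $\FPR=|\hat\cA\setminus\cA|/(p-|\cA|)$ and
\[
n^*(\kappa)=\frac{2s\log(p/s)}{\log\{1/(1-\kappa R^2)\}}.
\]

\begin{theorem}[Sharp sample size]\label{t2}
Assume A1 and A2, let $\kappa$ be given by \eqref{kappa}, and fix $\zeta>0$.
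\begin{enumerate}
\item If $n\ge(1+\zeta)n^*(\kappa)$, the rule of Section~\ref{rule}, with suitable scores, selects $s$ predictors with $E(\TPR)\to1$.
\item If $n\le(1-\zeta)n^*(\kappa)$, every procedure that selects $O(s)$ predictors has $E(\TPR)\to0$, even if it knows $\bm\Sigma$, $e$ and $H$.
\end{enumerate}
\end{theorem}

The scores in part 1 depend on $\bm\Sigma$ and $H$. The next theorem shows that knowing them has no value in the worst case.

\begin{theorem}[Minimax selection]\label{t3}
Assume A1 and $0<e<1$, fix $\zeta>0$, and let $z_j=\psi_e(\tilde x_j)$.
\begin{enumerate}
\item If $n\ge(1+\zeta)n^*(\kappa_e)$, the rule of Section~\ref{rule} with $\kappa=\kappa_e$ has $E(\TPR)\to1$, uniformly over all $\bm\Sigma,H_1,\dots,H_p$ satisfying A3.
\item If $n\le(1-\zeta)n^*(\kappa_e)$, every procedure that selects $O(s)$ predictors has $E(\TPR)\to0$ when $\bm\Sigma=\bm I$ and all $H_j=H^*$.
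\item If $n\ge(1+\zeta)\,2s\log(p/s)/(\kappa_eR^2)$, selecting the $s$ largest values of $\widehat{\Cov}(z_j,y)$ gives $E(\TPR)\to1$, uniformly under A3.
\end{enumerate}
\end{theorem}

When a positive fraction of the predictors is active, both kinds of error persist. For $\nu\in(0,1)$, let $\mmse(\chi)$ be the minimal mean squared error for estimating $B\sim\mathrm{Bernoulli}(\nu)$ from $\sqrt\chi B+N$, where $N$ is an independent standard normal variable.

\begin{theorem}[Optimal trade-off]\label{t4}
Let $\bm\Sigma=\bm I$, $H_j=H$, $\sigma^2=1-R^2$ and $n/p\to\delta\in(0,\infty)$. Let $\beta_j=RB_j/\sqrt{\nu p}$ with independent $B_j\sim\mathrm{Bernoulli}(\nu)$. Put $\omega=\kappa R^2$ and suppose that
\begin{equation}
\chi=\frac{\delta\omega}{\nu(1-\omega)+\omega\mmse(\chi)}\label{fp}
\end{equation}
has exactly one solution. Then every procedure satisfies
\[
\TPR\le\Phi\{\Phi^{-1}(\FPR)+\sqrt\chi\}+o_P(1).
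\]
Each point of this curve is attained, to any given accuracy, by a polynomial-time procedure that does not use $H$.
\end{theorem}

Our procedures take as known the rate $e$, the sparsity, $R$, and the location and scale of the clean predictors. The theorems do not cover contaminated responses or outlying values that are dependent across cells. Theorems~\ref{t2} and~\ref{t3} concern the fraction of $\cA$ that is found, and not the event $\hat\cA=\cA$.

\section{Consequences for Gaussian ranks}
\label{ranks}

Table~\ref{tab} evaluates the constants at the rates used in \cite{su}. The least favourable outliers lie about two standard deviations from the centre, which supports the emphasis there on moderate outliers. At $R^2=0.9$, contaminating 5\% of the cells in this way raises the required sample size by 83\%. Remote outliers raise it by 19\%.

\begin{table}[ht]
\centering
\caption{Minimax constants. The last two columns give $n^*(\kappa)/n^*(1)$ for independent predictors and $R^2=0.9$.}
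\label{tab}
\begin{tabular}{cccccc}
\toprule
$e$&$c_e$&$\kappa_e$&modes of $H^*$&$H=H^*$&remote outliers\\
\midrule
0.02&1.72&0.896&$\pm2.18$&1.40&1.08\\
0.05&1.40&0.796&$\pm1.92$&1.83&1.19\\
0.10&1.14&0.671&$\pm1.72$&2.49&1.39\\
\bottomrule
\end{tabular}
\end{table}

For independent predictors, call $\Cor^2\{x_j,\psi(\tilde x_j)\}$ the \emph{efficiency} of a score $\psi$. It is the factor by which $R^2$ shrinks when $y$ is regressed on the scores. It is at most $\kappa$, with equality only if $\psi$ is an affine function of $m$. The population Gaussian rank score is $\Phi^{-1}\circ F$, where $F=(1-e)\Phi+eH$.

\begin{proposition}\label{p1}
Let $0<e<1$ and let $H$ be continuous.
\begin{enumerate}
\item The Gaussian rank score has efficiency $\kappa$ only if $H=\Phi$.
\item If $H=\frac12N(\gamma,1)+\frac12N(-\gamma,1)$ and $\gamma\to\infty$, then $\kappa\to1-e$, while the Gaussian rank efficiency tends to a limit below $\kappa_e$.
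\item Let $J(u)=\psi_e[\Phi^{-1}\{(u-e/2)/(1-e)\}]$, extended by $\pm c_e$ outside $(e/2,1-e/2)$. The rank score $J\circ F$ has efficiency at least $\kappa_e$ for every $H$ symmetric about zero.
\end{enumerate}
\end{proposition}

At $e=0.1$, numerical integration gives about $0.50$ for the limit in part 2, against $\kappa_e=0.67$ and $1-e=0.90$. Part 3 suggests using $J$ in place of $\Phi^{-1}$ in \cite{su}. This keeps the correlation matrix positive semidefinite and needs no location or scale. The score is a variant of the truncated normal scores studied in \cite{rr}, and part 3 parallels Jaeckel's minimax rank estimator of location \cite{jaeckel}. The proposition compares scores. We do not determine the threshold of the adaptive Lasso itself.

\begin{thebibliography}{99}\small
\bibitem{alq} Alqallaf F, Van Aelst S, Yohai VJ, Zamar RH. Propagation of outliers in multivariate data. Ann Statist. 2009.
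\bibitem{su} Su P, Tarr G, Muller S. Robust variable selection under cellwise contamination. arXiv:2110.12406.
\bibitem{lw} Loh PL, Wainwright MJ. High-dimensional regression with noisy and missing data. Ann Statist. 2012.
\bibitem{ccm} Chen Y, Caramanis C, Mannor S. Robust high dimensional sparse regression and matching pursuit. arXiv:1301.2725.
\bibitem{lt} Loh PL, Tan XL. High-dimensional robust precision matrix estimation. Electron J Stat. 2018.
\bibitem{lts} Raymaekers J, Rousseeuw PJ. Least trimmed squares regression with missing values and cellwise outliers. arXiv:2603.04632.
\bibitem{zhao} Zhao T. Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.
\bibitem{review} Hubert M, Raymaekers J, Rousseeuw PJ. Cellwise outliers. arXiv:2604.14182.
\bibitem{huber} Huber PJ. Robust estimation of a location parameter. Ann Math Statist. 1964.
\bibitem{sc} Scarlett J, Cevher V. Limits on support recovery with probabilistic models. IEEE Trans Inf Theory. 2017.
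\bibitem{rxz} Reeves G, Xu J, Zadik I. The all-or-nothing phenomenon in sparse linear regression. COLT. 2019.
\bibitem{aas} Aksoylar C, Atia GK, Saligrama V. Sparse signal processing with linear and nonlinear observations. IEEE Trans Inf Theory. 2017.
\bibitem{kmz} Krzakala F, M\'ezard M, Zdeborov\'a L. Compressed sensing under matrix uncertainty. ICASSP. 2013.
\bibitem{carroll} Carroll RJ, Ruppert D, Stefanski LA, Crainiceanu CM. Measurement error in nonlinear models. 2nd ed. Chapman \& Hall; 2006.
\bibitem{rr} Raymaekers J, Rousseeuw PJ. Fast robust correlation for high-dimensional data. Technometrics. 2021.
\bibitem{jaeckel} Jaeckel LA. Robust estimates of location: symmetry and asymmetric contamination. Ann Math Statist. 1971.
\bibitem{lnp} Ledoux M, Nourdin I, Peccati G. Stein's method, logarithmic Sobolev and transport inequalities. Geom Funct Anal. 2015.
\bibitem{bonis} Bonis T. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. Probab Theory Relat Fields. 2020.
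\bibitem{cdp} Chen WK, Dafnis N, Paouris G. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. Adv Math. 2015.
\bibitem{chat} Chatterjee S. Fluctuations of eigenvalues and second order Poincar\'e inequalities. Probab Theory Relat Fields. 2009.
\bibitem{lap} Lapidoth A. Nearest neighbor decoding for additive non-Gaussian noise channels. IEEE Trans Inf Theory. 1996.
\bibitem{vh} van Handel R. Observability and nonlinear filtering. Probab Theory Relat Fields. 2009.
\bibitem{barbier} Barbier J, Krzakala F, Macris N, Miolane L, Zdeborov\'a L. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS. 2019.
\bibitem{bm} Bayati M, Montanari A. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans Inf Theory. 2011.
\bibitem{wzf} Wang T, Zhong X, Fan Z. Universality of approximate message passing algorithms and tensor networks. Ann Appl Probab. 2024.
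\bibitem{latala} Lata{\l}a R. Some estimates of norms of random matrices. Proc Amer Math Soc. 2005.
\end{thebibliography}

\section*{A1. Proof of Theorem \ref{t1}}

We prove a conditional entropic central limit theorem. The idea of representing the score through added Gaussian noise is taken from \cite{lnp,bonis}.

\begin{lemma}\label{l1}
Let $U_l\sim N(0,\tau_l^2)$, with $\tau_l\le\sigma/4$, be finitely many variables that are conditionally independent given a $\sigma$-field $\cF$. Let $(U_l')$ be a conditionally independent copy and put $d_l=U_l'-U_l$. Suppose that $\Var\sum_l f_l(d_l)\le q\sum_l\Var f_l(d_l)$ for all square-integrable $f_l(d_l)$. Put
\[
W=\sum_l\{U_l-E(U_l\mid\cF)\}+\sigma N,\qquad v=EW^2,
\]
where $N$ is an independent standard normal variable. Then
\[
E\KL\{\mathcal L(W\mid\cF)\,\|\,N(0,v)\}\le C\Bigl\{q\sigma^{-4}\sum_l\tau_l^4+\sigma^{-6}\Bigl(\sum_l\tau_l^3\Bigr)^2\Bigr\}.
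\]
\end{lemma}

\begin{proof}
Let $f$ be smooth with compact support, and put $\mathcal E_l=\exp\{d_lN/\sigma-d_l^2/(2\sigma^2)\}$. Exchanging $U_l$ with $U_l'$, and then shifting $N$, gives
\begin{align*}
E[\{U_l-E(U_l\mid\cF)\}f(W)\mid\cF]
&=\tfrac12E[d_l\{f(W+d_l)-f(W)\}\mid\cF]\\
&=\tfrac12E[d_l(\mathcal E_l-1)f(W)\mid\cF].
\end{align*}
Also $E\{f'(W)\mid\cF\}=E\{Nf(W)\mid\cF\}/\sigma$ and $v-\sigma^2=\frac12\sum_l Ed_l^2$. Hence $E\{Wf(W)-vf'(W)\mid\cF\}=E\{Tf(W)\mid\cF\}$, where
\[
T=\tfrac12\sum_l\{d_l(\mathcal E_l-1)-(Ed_l^2)N/\sigma\}.
\]
So the conditional density $\varrho$ of $W$ satisfies $W+v\varrho'(W)/\varrho(W)=E(T\mid W,\cF)$. The Gaussian logarithmic Sobolev inequality, $\KL\le\frac v2\int(\varrho'/\varrho+w/v)^2\varrho\,dw$, bounds the expected divergence by $ET^2/(2v)$.

Conditioning on $N$, and using the hypothesis and Minkowski's inequality, we obtain
\begin{align*}
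E\Var(T\mid N)&\le\frac q4\sum_lE[d_l^2\{\exp(d_l^2/\sigma^2)-1\}],\\
\|E(T\mid N)\|_2&\le\frac12\sum_l\bigl(E[d_l^2\{\exp(d_l^2/\sigma^2)-1-d_l^2/\sigma^2\}]\bigr)^{1/2}.
\end{align*}
Both integrands are convex in $d_l$, and $d_l$ is the average of two $N(0,4\tau_l^2)$ variables. We may therefore replace $d_l$ by such a variable. As $\tau_l\le\sigma/4$, the two right sides are at most $Cq\sum\tau_l^4/\sigma^2$ and $C\sum\tau_l^3/\sigma^2$. Finally, $v\ge\sigma^2$.
\end{proof}

For the theorem take $U_j=\beta_jx_j$, and let $\cF$ be generated by the contaminated row. The $d_j$ are independent, so $q=1$. Use $(\sum|\beta_j|^3)^2\le\|\bm\beta\|_2^2\|\bm\beta\|_4^4$ and add over the rows. \qed

\section*{A2. Analysis of the selection rule}

We generate the contamination from extra independent normal variables. Every score is then a function of a centred Gaussian vector $\bm g$ that contains $\bm x$ and is independent of $\varepsilon$.

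Suppose that the eigenvalues of $\Cov\bm g$ lie in $[1/\Lambda,\Lambda]$, and that each coordinate belongs to at most $L$ of the index sets $N_j$. The joint covariance of the vectors $\bm g_{N_j}$ is then at most $q=L\Lambda^2$ times its block diagonal. Under this condition, \cite[Theorem 1]{cdp} states that
\[
E\prod_jf_j(\bm g_{N_j})\le\prod_j\|f_j(\bm g_{N_j})\|_q\qquad(f_j\ge0).
\]
Applying this to $\exp(tf_j)$ for bounded $f_j$, letting $t\to0$ and then approximating, we get
\begin{equation}
\Var\sum_jf_j(\bm g_{N_j})\le q\sum_j\Var f_j(\bm g_{N_j}).\label{var}
\end{equation}
With Hoeffding's lemma it also shows that, for uniformly bounded $f_j$, the centred sum $\sum\theta_jf_j$ is sub-Gaussian with scale $O(\|\bm\theta\|_2)$.

\begin{lemma}\label{l2}
Assume A1. Suppose that the following hold with fixed $L$, $\Lambda$, $\kappa>0$ and $\rho<1$.
\begin{itemize}
\item[(i)] $z_j=f_j(\bm g_{N_j})$ as above, with $|N_j|=L$. The $f_j$ belong to a fixed, uniformly bounded family that is precompact in $L^2$ of the standard normal law.
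\item[(ii)] $G_{kj}=\Cov(z_k,x_j)$ satisfies $G_{jj}=\kappa$ and $|G_{kj}|\le\rho\kappa$ for $k\neq j$, and $\Var z_j\le\kappa$.
\item[(iii)] The absolute row and column sums of $\bm\Sigma$, $\bm G$ and $\Cov\bm z$ are at most $\Lambda$.
\end{itemize}
If $n\ge(1+\zeta)n^*(\kappa)$, the rule of Section~\ref{rule} has $E(\TPR)\to1$, uniformly under these conditions.
\end{lemma}

\begin{proof}
The rule ignores shifts of the scores, so assume $Ez_j=0$.

\emph{Step 1: normal approximation.} Let $\|\bm\theta\|_2$ and $\|\bm\theta'\|_2$ be bounded and $\|\bm\theta\|_\infty\to0$. We claim that $S=\bm\theta^\top\bm z+\bm\theta'^\top\bm x$ is within $o(1)$ of $N(0,\Var S)$ in bounded Lipschitz distance.

By (i), finitely many smooth, compactly supported functions approximate all the $f_j(\bm g_{N_j})$ to any given accuracy in $L^2$. By \eqref{var} it suffices to treat these. As a function of a standard normal vector, $S$ then has a bounded gradient and a Hessian of operator norm $O(\|\bm\theta\|_\infty)$. By \cite[Theorem 2.2]{chat}, its total variation distance from the normal law with the same mean and variance is at most
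\[
2\sqrt5\,(E\|\nabla S\|^4)^{1/4}(E\|\nabla^2S\|_{\rm op}^4)^{1/4}/\Var S .
\]
This proves the claim, the case $\Var S\to0$ being trivial. The Cram\'er--Wold device, applied along subsequences, extends it to pairs of such sums.

\emph{Step 2: a typical active set.} Put $\Delta_k=\sum_{j\ne l\in\cA}|G_{kj}G_{kl}|$. Two given indices are both active with probability at most $(s/p)^2$. By (iii),
\[
\sum_k\Delta_k+\sum_{j\ne k\in\cA}\{|\Sigma_{jk}|+|G_{jk}|+|\Cov(z_j,z_k)|\}
\]
has mean $O(s^2/p)$. It is therefore $o(s)$ with probability tending to one. Fix such an $\cA$. Then $\Var y=1+o(1)$ and, uniformly over $B\subseteq\cA$,
\begin{equation}
\begin{gathered}
\Cov(y,z_B)=\omega\alpha_B+o(1),\qquad \Var z_B\le\omega\alpha_B+o(1),\\
\Cov(z_B,z_{\cA\setminus B})=o(1).
\end{gathered}\label{in}
\end{equation}
For $k\notin\cA$, the sum $Y_k=\sum_{j\in\cA}|G_{kj}|$ satisfies $Y_k^2\le\rho\kappa Y_k+\Delta_k$. Hence $Y_k\le\rho\kappa+\sqrt{\Delta_k}$. By the Cauchy--Schwarz inequality,
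\begin{equation}
\Cov(y,z_B)\le\rho\omega\alpha_B+o(1)\qquad(B\cap\cA=\emptyset,\ |B|\le s).\label{out}
\end{equation}

The variables $y$ and $z_B$, $|B|\le s$, are uniformly sub-Gaussian, and $n/s\to\infty$. By Bernstein's inequality, any predetermined collection of $\exp\{O(s)\}$ of their sample first and second moments, truncated or not, is uniformly consistent. We use this three times.

First, \eqref{in} gives $\Var(y-z_{\cA\setminus B})\le1-\omega+\omega\alpha_B+o(1)$. So $\cA$ satisfies \eqref{T1} and \eqref{T2} with probability tending to one, for each fixed $\eta$. Here \eqref{T2} is vacuous for small $\alpha_B$. The same then holds when $\eta\to0$ slowly.

Admissibility is monotone in $\eta$. It remains to show that, for each $\alpha_0>0$, some fixed $\eta$ excludes all $A$ with $|A\setminus\cA|\ge\alpha_0s$. For such a set write
\[
A_0=A\cap\cA,\quad B=A\setminus\cA,\quad \alpha=\alpha_B,\quad w=y-z_{A_0},\quad V=\Var w\in[\sigma^2,C].
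\]

\emph{Step 3: admissibility makes $z_B$ nearly uncorrelated with $w$.} By (iii), $\sum_k|\Cov(z_k,w)|\le2\Lambda bs$. Thus
\[
D(A_0)=\{k\notin\cA:|\Cov(z_k,w)|>\eta b\}
\]
has at most $2\Lambda s/\eta$ elements. Over all $A$, the set $B_1=B\cap D(A_0)$ takes $\exp\{O(s)\}$ values. So \eqref{out} holds for all their sample covariances, with probability tending to one.

If $A$ is admissible, comparison with \eqref{T1} gives $\alpha_{B_1}\le2\eta/\{(1-\rho)\omega\}$. Since $\Var z_{B_1}\le\Lambda\alpha_{B_1}$, it follows that
\begin{equation}
|\Cov(z_B,w)|\le\eta+(V\Lambda\alpha_{B_1})^{1/2}\le C\sqrt\eta,\label{small}
\end{equation}
with $C$ free of $\eta$. We need only consider sets $A$ with this nonrandom property.

\emph{Step 4: chance fits.} We use a Gaussian test statistic for non-Gaussian data, as in nearest neighbour decoding \cite{lap}. Put $t=t(\alpha)-\eta$ and take $\eta\le\omega\alpha_0/2$. If $A$ is admissible, the least squares line of $w$ on $z_B$ satisfies
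\[
\frac1n\sum_i(w_i-\mu-\lambda z_{B,i})^2\le(1-t)\widehat{\Var}\,w .
\]
By \eqref{T1}, $\widehat{\Var}\,z_B\ge(\omega\alpha_0/2)^2/\widehat{\Var}\,y$. There are only $2^s$ possible $w$, so their sample moments are uniformly consistent. Hence $|\lambda|\le C(\alpha_0)$ and, as $|z_B|=O(\sqrt s)$, also $|\mu|=O(\sqrt s)$. At a cost of $o(1)$ we may move $(\mu,\lambda)$ to a grid of mesh $1/n$, which has polynomially many points in $n$.

For a grid point define
\[
\varphi(w,z)=\frac{\min(w^2,K)}{2V}-\frac{(w-\mu-\lambda z)^2}{2V(1-t)} .
\]
Given $\tau>0$, choose $K$ so that $E\min(w^2,K)\ge(1-\tau)V$ for all $w$. With probability tending to one, every admissible $A$ then has a grid point with $\sum_i\varphi(w_i,z_{B,i})\ge-n\tau$.

The function $\exp\varphi$ is bounded and Lipschitz, uniformly over the grid and over small $\eta$. If $w$ were $N(0,V)$ and independent of $z_B$, integration over $w$ would give $E\exp\varphi\le\sqrt{1-t}$. By Step 1 and \eqref{small}, the law of $(w,z_B)$ is within $C\sqrt\eta+o(1)$ of such a law. For $\eta$ small enough and $p$ large, therefore,
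\[
E\exp\varphi\le\exp(\tau)\sqrt{1-t(\alpha)}\le\exp(\tau-\alpha\mathsf C),\qquad \mathsf C=\tfrac12\log\frac1{1-\omega}.
\]
The last step uses $1+\alpha u\ge(1+u)^\alpha$ with $u=\omega/(1-\omega)$. By Markov's inequality, a given set and grid point contribute probability at most $\exp\{-n(\alpha\mathsf C-2\tau)\}$.

The number of sets with a given $\alpha$ is at most $2^s\binom p{\alpha s}\le\exp\{\alpha\mathsf Cn^*(\kappa)+O(s)\}$. The union bound over sets, grid points and $\alpha\ge\alpha_0$ tends to zero if $2\tau<\alpha_0\mathsf C\zeta/(1+\zeta)$.
\end{proof}

\section*{A3. Proof of Theorem \ref{t2}}

Let $r\ge1$ bound the order of the autoregression. Its spectral density is bounded above and away from zero, and its correlations decay geometrically.

\emph{Part 1.} Put $m_j=E(x_j\mid\tilde x_k,\ k\in\mathbb Z)$. We have $\kappa>0$, because $x_0$ is correlated with $\operatorname{sign}\tilde x_0$. The covariance operator of $(x_k)$ is bounded, so $\Cov(m_0,m_k)=\Cov(m_0,x_k)\to0$. It follows that
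\[
\sup_{k\ne0}|\Cov(m_0,x_k)|<\kappa .
\]
Indeed, equality at some $k$ would give $m_{lk}=\pm m_0$ for all $l$, contradicting the decay.

Approximate $m_0$ in $L^2$ by a bounded function $z_0$ of finitely many cells, scaled so that $\Var z_0=\Cov(z_0,x_0)=\kappa'$. Let $z_j$ be its shifts. For a close approximation, $\kappa'$ is as near to $\kappa$ as we wish and (ii) holds with $\kappa'$. Condition (i) is immediate. Condition (iii) holds because the maximal correlation of two jointly Gaussian vectors is their first canonical correlation, which here decays geometrically.

The scores are unavailable for boundedly many columns at the two ends. These columns miss $\cA$ with probability tending to one, and we omit them. Lemma~\ref{l2} now gives part 1.

\emph{Part 2, Step 1: distant clean cells are uninformative.} We show that
\begin{equation}
E\Var(x_0\mid\tilde x_{-L},\dots,\tilde x_L;\ x_j,\ |j|>L)\to1-\kappa\label{filter}
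\end{equation}
as $L\to\infty$ through multiples of $r$. This is an observability argument in the sense of \cite{vh}.

Consecutive groups $X_l$ of $r$ cells form a Markov chain. By the chain rule for mutual information,
\[
\sum_{l\ge1}I(X_{\le0};\tilde X_l\mid\tilde X_1,\dots,\tilde X_{l-1})\le I(X_0;X_1)<\infty .
\]
By Pinsker's inequality, further conditioning on $X_{\le0}$ changes the law of $\tilde X_l$ given $\tilde X_1,\dots,\tilde X_{l-1}$ by $o(1)$ in expected total variation.

Contamination of one coordinate acts on signed measures as $\mu\mapsto(1-e)\mu+e\mu(\mathbb R)H$. It has the bounded inverse $\mu\mapsto\{\mu-e\mu(\mathbb R)H\}/(1-e)$. Inverting in each of the $r$ coordinates gives the same conclusion for $X_l$. The Markov property extends it to $(X_{\ge l},\tilde X_{\ge l})$.

If two joint laws are close in total variation, their conditional laws are on average at most twice as far apart. So deleting $(x_j)_{j<-L}$ from the conditioning in \eqref{filter} changes the law of $x_0$ by $o(1)$. By time reversal we may next delete $(x_j)_{j>L}$. Since $Ex_0^4<\infty$, the conditional mean changes by $o(1)$ in $L^2$. Martingale convergence gives \eqref{filter}.

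\emph{Step 2: the entropy of a response.} Let $\cF$ be generated by all the $\tilde x_j$, $j\in\mathbb Z$, together with the first $r$ clean cells of every period of length $K$. Given $\cF$, the stretches of unrevealed cells are independent.

For fixed $\cA$, apply Lemma~\ref{l1} with $U_l=\sum\beta_jx_j$, summed over stretch $l$. Each $d_l$ depends only on that stretch, the two adjoining revealed groups and its own auxiliary variables. So \eqref{var} supplies the variance hypothesis. Since $\max\tau_l\le Kb\to0$ and $\sum\tau_l^2=O(1)$, the divergence tends to zero uniformly in $\cA$.

Let $\mathsf h$ denote differential entropy minus that of $N(0,1)$, and put $\bm V=E\Cov(\bm x\mid\cF)$. We have shown that
\[
\mathsf h(y\mid\tilde{\bm x},\cA)\ge\mathsf h(y\mid\cF,\cA)=\tfrac12E\log(\sigma^2+\bm\beta^\top\bm V\bm\beta)+o(1).
\]
The matrix $\bm V$ is block diagonal and periodic. Under A1, $\bm\beta^\top\bm V\bm\beta$ converges in probability to $R^2$ times the average diagonal entry. By \eqref{filter}, this average has lower limit at least $1-\kappa$ as $K\to\infty$. With $\mathsf C=-\frac12\log(1-\kappa R^2)$, we conclude that
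\[
\mathsf h(y\mid\tilde{\bm x},\cA)\ge-\mathsf C-o(1).
\]

\emph{Step 3: nothing is learned below the threshold.} We use an area argument of the kind in \cite{rxz}. Let $I_n$ be the mutual information between $\cA$ and $n$ rows. It is concave in $n$, because the rows are conditionally independent and identically distributed.

Let $\bar{\bm\beta}$ be the posterior mean after $n$ rows, and put $\bm M=\Cov E(\bm x\mid\tilde{\bm x})$. The best predictor of a new response is $\bar{\bm\beta}^\top E(\bm x\mid\tilde{\bm x})$, and $Ey^2\to1$. The maximum entropy property of the normal law and Step 2 give, uniformly in $n$,
\begin{equation}
I_{n+1}-I_n\le\mathsf C+\tfrac12\log(1-E\bar{\bm\beta}^\top\bm M\bar{\bm\beta})+o(1).\label{slope}
\end{equation}
In particular, $I_n\le n\{\mathsf C+o(1)\}$.

Write $n^*=n^*(\kappa)$ and $n_1=\lceil(1+\zeta')n^*\rceil$, with $\zeta'>0$. By part 1, $n_1$ rows give an estimate that misses $\ell$ active predictors, where $E\ell=o(s)$. The conditional entropy of $\cA$ is then at most $O(s)+E\log\binom p\ell$. By Jensen's inequality this is $o\{s\log(p/s)\}$. Since $\log\binom ps\sim\mathsf Cn^*$, we get $I_{n_1}\ge\{1-o(1)\}\mathsf Cn^*$.

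For $n\le(1-\zeta)n^*$, concavity now gives
\[
I_{n+1}-I_n\ge\frac{I_{n_1}-I_n}{n_1-n}\ge\frac{\zeta}{\zeta+\zeta'}\,\mathsf C-o(1).
\]
As $\zeta'$ is arbitrary, \eqref{slope} forces $E\bar{\bm\beta}^\top\bm M\bar{\bm\beta}\to0$.

For $u_j=\operatorname{sign}\tilde x_j$ we have $\Cov(\bm x,\bm u)=a\bm\Sigma$, where $a=(1-e)\sqrt{2/\pi}$. By the Cauchy--Schwarz inequality and \eqref{var},
\[
(a\bm\theta^\top\bm\Sigma\bm\theta)^2\le q\|\bm\theta\|_2^2\,\bm\theta^\top\bm M\bm\theta .
\]
So the eigenvalues of $\bm M$ are bounded away from zero, and $E\|\bar{\bm\beta}\|_2^2\to0$. If $|\hat\cA|\le Cs$, then
\[
E(\TPR)=\frac1{sb}E\sum_{j\in\hat\cA}\bar\beta_j\le\frac{\sqrt C}{R}E\|\bar{\bm\beta}\|_2\to0 .
\]
This proves part 2. \qed

\section*{A4. Proof of Theorem \ref{t3}}

\emph{Part 1.} Gaussian integration by parts gives $\bm G=\kappa_e\bm\Sigma$. For every $H_j$, the definition of $c_e$ gives
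\[
Ez_j^2\le(1-e)\{2\Phi(c_e)-1-2c_e\phi(c_e)+2c_e^2\Phi(-c_e)\}+ec_e^2=\kappa_e .
\]
Under A3, $|\Sigma_{jk}|\le1-1/\Lambda$ for $j\ne k$, so (ii) holds. The maximal correlation bound gives $|\Cov(z_j,z_k)|\le|\Sigma_{jk}|$, and hence (iii).

For (i), write
\[
z_j=\psi_e(x_j)1\{\Phi(\xi_j)>e\}+\psi_e[H_j^{-1}\{\Phi(\xi_j')\}]\,1\{\Phi(\xi_j)\le e\},
\]
with independent standard normal $\xi_j,\xi_j'$. Only a bounded monotone function of $\xi_j'$ depends on $H_j$. Such functions form a precompact family by Helly's theorem. Lemma~\ref{l2} applies.

\emph{Part 2.} Under $H^*$, a contaminated cell has density $(1-e)\phi(t)\max(1,|t|/c_e)$. So $m=\psi_e$ and $\kappa=\Cov\{\psi_e(\tilde x_j),x_j\}=\kappa_e$. Apply part 2 of Theorem~\ref{t2}.

\emph{Part 3.} Write $\kappa=\kappa_e$. Fix a small $\eta>0$ and a typical $\cA$, as in Step 2 of Lemma~\ref{l2}. We compare each $\widehat{\Cov}(z_k,y)$ with the level $(1-\eta)\kappa b$.

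By that step, $\Cov(z_k,y)\ge(1-\eta/2)\kappa b$ for all but $o(s)$ active columns. Also $\Cov(z_k,y)\le(\rho+\eta)\kappa b$ for all but $o(s)$ inactive columns. By (iii), only $O(s)$ columns have covariance above $\eta\kappa b$. Each sample covariance has root mean squared error $O(n^{-1/2})=o(b)$. Among these columns and the active ones, only $o_P(s)$ therefore fall on the wrong side of the level.

Consider any other column, with $z_k$ centred. Since $\Cov(x_k,y)=O(b)$, the response is within $O(b)$ in $L^4$ of a variable independent of $z_k$. Thus $\Var(z_ky)\le\kappa+o(1)$. The correction for sample means is at most $C|\bar y|=o_P(b)$, simultaneously for all columns. By Bernstein's inequality, the average of $z_ky$ exceeds its mean by $(1-3\eta)\kappa b$ with probability at most
\[
\exp[-\{(1-3\eta)^2-o(1)\}n\kappa b^2/2].
\]
This is $o(s/p)$ for small $\eta$, because $n\kappa b^2/2\ge(1+\zeta)\log(p/s)$. The columns above the level thus differ from $\cA$ in $o_P(s)$ places, and so do the $s$ largest. \qed

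\section*{A5. Proof of Theorem \ref{t4}}

In Theorem~\ref{t1}, replace the error variance $v$ of $Q$ by $1-\omega$. This adds at most $Cn(v-1+\omega)^2$ to the divergence, which has bounded expectation over $\bm\beta$. The joint laws of $\bm\beta$ and the data then have bounded divergence. By \eqref{transfer}, it suffices to prove both claims under this $Q$.

Under $Q$ the posterior is that of a linear model whose design entries $m(\tilde x_{ij})$ are independent, centred and sub-Gaussian, with variance $\kappa$. We use two published facts about this model.
\begin{itemize}
\item[(a)] If \eqref{fp} has a unique solution, two independent posterior draws satisfy $\bm B^{(1)\top}\bm B^{(2)}/p\to\nu-\mmse(\chi)$ in probability \cite[Theorem 2]{barbier}.
\item[(b)] Let $\chi_k$ be the iterates of \eqref{fp} started from $\chi_0=0$. After $k$ steps of Bayes approximate message passing (AMP), the empirical law of $(B_j,\hat B_j^k)$ converges in probability to the law of $(B,E\{B\mid\sqrt{\chi_k}B+N\})$ \cite{bm,wzf}.
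\end{itemize}
The right side of \eqref{fp} is increasing and bounded, so $\chi_k\uparrow\chi$.

Let $\bar{\bm B}$ and $\bm V$ be the posterior mean and covariance. By (a), (b) and Pythagoras' theorem,
\[
E\|\hat{\bm B}^k-\bar{\bm B}\|_2^2/p\to\mmse(\chi_k)-\mmse(\chi).
\]
Hence the empirical law of the $\bar B_j$ converges to that of $\Pi=E(B\mid\sqrt\chi B+N)$.

The posterior variance of $\bm B^{(1)\top}\bm B^{(2)}$ is at least $\|\bm V\|_F^2$. So (a) gives $E\|\bm V\|_{\rm op}=o(p)$. For every procedure and every $\tau\in(0,1)$, it follows that
\[
\frac1p\sum_{j\in\hat\cA}(B_j-\tau)=\frac1p\sum_{j\in\hat\cA}(\bar B_j-\tau)+o_P(1)\le E(\Pi-\tau)_++o_P(1).
\]
The left side is $\nu(1-\tau)\TPR-(1-\nu)\tau\FPR+o_P(1)$. By the Neyman--Pearson lemma, these inequalities give the tangent lines of the stated concave curve. Finitely many of them approximate it uniformly, which proves the bound. By (b), thresholding $\hat{\bm B}^k$ for large $k$ approaches any point of the curve.

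It remains to dispense with $H$. For an interval $D$ of a finite partition of $\mathbb R$,
\[
E(x_j\mid\tilde x_j\in D)=\frac{(1-e)\int_Dt\phi(t)\,dt}{P(\tilde x_j\in D)} .
\]
Along nested partitions that generate the Borel sets, these conditional means converge to $m$ in $L^4$. A matrix of independent, identically distributed centred entries $a_{ij}$ has expected operator norm at most $C(\sqrt n+\sqrt p)\|a_{11}\|_4$ \cite{latala}. The approximation therefore changes the design by $o_P(\sqrt n)$ in operator norm.

Estimate $P(\tilde x_j\in D)$ by its frequency among the $np$ cells. Because $P(\tilde x_j\in D)\ge(1-e)\int_D\phi$, a sufficiently slow refinement makes the further change $o_P(\sqrt n)$ in Frobenius norm, for every $H$. The mean square of the estimated scores is consistent for $\kappa$. A fixed number of AMP steps consists of matrix products and Lipschitz maps whose coefficients are continuous in $\kappa$. The output thus changes by $o_P(\sqrt p)$ in Euclidean norm, and (b) is preserved. \qed

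\section*{A6. Proof of Proposition \ref{p1}}

Write $z=\Phi^{-1}\circ F$, so that $z(\tilde x)$ is standard normal. Efficiency $\kappa$ requires $m=az$ for a constant $a$. Integrating over $\{\tilde x>t\}$ gives $(1-e)\phi(t)=a\phi\{z(t)\}$. Taking maxima shows that $a=1-e$, so $|z(t)|=|t|$. As $z$ is increasing, $F=\Phi$, and hence $H=\Phi$. This is part 1.

For symmetric $H$ and $t>0$,
\[
F(t)\ge F_\infty(t)=(1-e)\Phi(t)+e/2 .
\]
The Gaussian rank efficiency is the square of $(1-e)E\{xz(x)\}$. In part 2, $F\to F_\infty$ and $|z(t)|\le|t|+C$. By dominated convergence, the efficiency tends to the value of this expression at $F_\infty$. That value is at most the efficiency at $H^*$, which is below $\kappa_e$ by part 1. Dominated convergence in the integral for $\kappa$ gives $\kappa\to1-e$.

For part 3, $F(\tilde x)$ is uniform, so $J\{F(\tilde x)\}$ has variance $(1-e)E\psi_e(x)^2+ec_e^2=\kappa_e$. The function $J\circ F$ is odd, and $J\{F(t)\}\ge J\{F_\infty(t)\}=\psi_e(t)$ for $t>0$. So $\Cov[x,J\{F(\tilde x)\}]\ge\kappa_e$, and the efficiency is at least $\kappa_e$. \qed

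\end{document}
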